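\documentclass[a4paper]{article}

\usepackage{amsmath,amsthm,amsfonts}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{center}
{\Large\bf On the largest number of slopes in a valid\\ \`a~la~Tukey confidence interval}\\
(Running title: How many slopes can Tukey's interval use?)
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
T\'oth and Somor\v{c}\'ik found that Tukey's signed rank confidence interval, computed from all pairwise slopes of $n$ data points, covers the regression slope too rarely. We determine how far this negative result extends to smaller sets of pairs chosen in advance. The nominal level is fixed, and a set is called valid if the interval keeps this level under all iid continuous errors. In every design, a valid set has at most $(c_*+o(1))n^{5/3}$ pairs, where $c_*=\sqrt[3]{72}/5\approx0.832$. In equidistant and nearly equidistant designs we construct valid sets that attain this bound, so both the exponent and the constant are sharp. Some regularity of the design is necessary: there are designs in which every valid set has $O(n^{3/2}\log^5n)$ pairs.
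\end{abstract}

\section{Introduction}

Theil's regression \citep{theil,sen} bases the inference about a straight line on the slopes given by pairs of data points. The R package mblm \citep{mblm} passes these slopes to Tukey's confidence interval (CI), which inverts the Wilcoxon signed rank test and is meant for independent data. \citet{toth} named the result the \emph{\`a~la~Tukey CI} and showed that it is unreliable. At the nominal level of $95\%$, they proved that its true level is $11/12$ for $n=4$ data points, and below $93\%$ for $n=5$ equidistant points with uniform errors. In their simulations the level falls to about $25\%$ at $n=200$.

The cause is the dependence among the slopes. However, as those authors remark, dependence need not by itself lower a confidence level. The $\lfloor n/2\rfloor$ slopes of disjoint pairs, used in the incomplete method of \citet{theil}, are independent and symmetric, so Tukey's CI is valid for them. It is therefore natural to ask where, between $\lfloor n/2\rfloor$ and $\binom n2$ slopes, failure becomes unavoidable. Any $n$ of the slopes are linearly dependent, and one might expect an answer of order $n$.

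We show that in the equidistant design the answer is asymptotically
\[
c_*n^{5/3},\qquad c_*=\frac{\sqrt[3]{72}}{5}\approx0.832,
\]
for every fixed nominal level. Here the pairs are chosen before the responses are seen, and the level has to hold under all iid continuous errors. No design allows asymptotically more. With the right choice of pairs, a typical observation can thus enter on the order of $n^{2/3}$ slopes while the ordinary Wilcoxon tables remain safe.

The closest earlier work, apart from \citet{toth}, concerns statistics summed over a subset of pairs. Incomplete $U$-statistics were studied by \citet{blom} and \citet{janson}. \citet{sarathy} treat Theil's sign statistic on a general set of pairs and adjust its critical value to that set. That overlapping pairs can \emph{reduce} a variance is familiar from the difference-sign test of \citet{moore}. In our problem the critical value is prescribed, and the null distribution of the statistic depends on both the design and the error distribution. We know of no earlier bound on the number of pairs for which Tukey's CI can be valid.

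Sections~\ref{s_model} and~\ref{s_interval} fix the model and the interval. Section~\ref{s_many} gives the impossibility results and Section~\ref{s_equi} the matching construction. Section~\ref{s_other} deals with random and irregular designs. All proofs are in the Appendix.

\section{The model}\label{s_model}

A \emph{design} consists of fixed points $x_1<x_2<\cdots<x_n$. We observe
\[
Y_i=\beta_0+\beta_1x_i+\varepsilon_i,\qquad i=1,\ldots,n,
\]
where the $\varepsilon_i$'s are iid with a continuous distribution function $F$. We assume neither symmetry, nor a density, nor any moments. The nominal level $1-\alpha\in(0,1)$ is fixed. We write $\Phi$ for the standard normal distribution function and $z=\Phi^{-1}(1-\alpha/2)$.

\section{The \`a~la~Tukey confidence interval for selected slopes}\label{s_interval}

A \emph{selection} is a non-empty set $\cE$ of pairs $e=(i,j)$ with $1\le i<j\le n$. It may depend on the design, but not on the $Y_i$'s. Put $N=|\cE|$ and
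\[
S_e=\frac{Y_j-Y_i}{x_j-x_i},\qquad e=(i,j)\in\cE.
\]
Enumerate $\cE$ in any way and sort the $\nu=N(N+1)/2$ Walsh averages $(S_e+S_f)/2$, $e\le f$, as $w_1\le\cdots\le w_\nu$. Let $U$ be the least integer with $P(T^+\ge U)\le\alpha/2$, where $T^+$ has the null distribution of the signed rank statistic for $N$ independent observations \citep{hollander}. Let $L=\nu+1-U$. The \`a~la~Tukey CI of the selection is $(w_L,w_U)$, with $w_0=-\infty$ and $w_{\nu+1}=\infty$. Its true confidence level is
\[
\Pi(\cE,F)=P\bigl(\beta_1\in(w_L,w_U)\bigr).
\]
The selection of all pairs gives the interval of \citet{toth}.

We call $\cE$ \emph{valid} if $\Pi(\cE,F)\ge1-\alpha$ for every continuous $F$. This is an exact requirement at the given sample size. The largest size of a valid selection in the design $x=(x_1,\ldots,x_n)$ is denoted by $N^*(x)$.

Let $l_i$ and $r_i$ be the numbers of selected pairs that join $i$ to a smaller and to a larger index, respectively. The difference $d_i=l_i-r_i$ will be called the \emph{imbalance} of $i$.

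\section{The case of too many slopes}\label{s_many}

Once $N$ is much larger than $n^{5/3}$, no combination of design, selection and error distribution can save the interval.

\begin{theorem}\label{t_universal}
There is a constant $C$, depending only on $\alpha$, such that for every design, every selection and every continuous $F$,
\[
\Pi(\cE,F)\le C\,\frac{n^{5/3}}{N}.
\]
\end{theorem}

In particular, the level of the interval based on all pairs tends to zero, as the simulations of \citet{toth} suggest. We do not claim that the rate of this decay is optimal; our concern is the point at which it begins. To locate that point we use powers of uniform errors. For odd $p$, let $F_p$ be the distribution of $v^p$, where $v$ is uniform on $(-1,1)$.

\begin{theorem}\label{t_upper}
Let $\kappa>1$ and $\zeta>0$. If $n\ge n_0(\alpha,\kappa,\zeta)$, then for every design and every selection with $N\ge\kappa c_*n^{5/3}$,
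\[
\Pi(\cE,F_p)\le2\Phi\left(z\sqrt{\frac{7}{1+6\kappa^3}}\right)-1+\zeta
\]
for all sufficiently large odd $p$ (depending on the design).
\end{theorem}

For small $\zeta$ the right-hand side is below $1-\alpha$. Hence $N^*(x)\le(c_*+o(1))n^{5/3}$ uniformly over all designs, even if validity is required only for bounded symmetric unimodal errors.

The constant arises as follows. For large $p$, the leading part of the suitably scaled signed rank statistic has variance close to $\frac17\sum d_i^2+\frac1{21}N$, whereas the tables presume $\frac13N$. This leads to the requirement $\sum d_i^2\le2N$. On the other hand, we prove that every selection satisfies
\begin{equation}\label{e_imbalance}
\sum_{i=1}^nd_i^2\ge\frac{125}{36}\,\frac{N^4}{n^5}.
\end{equation}
The two inequalities are compatible only if $N\le c_*n^{5/3}$.

\section{The case of a nearly equidistant design}\label{s_equi}

An increasing affine change of the predictor does not affect $\Pi(\cE,F)$. We assume that the following holds after such a change.

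\begin{condition}\label{c_design}
$|x_i-i|\le h_n$ for all $i$, where $h_n$ is a given sequence of positive integers with $h_n=o(n^{1/3})$.
\end{condition}

Let $G$ be the distribution function with the density $\frac34(1-u^2)$ on $[-1,1]$. This parabolic density also solves the efficiency problem of \citet{hodges}. Its variance is $1/5$ and its quantile function is
\[
u(t)=2\sin\bigl(\tfrac13\arcsin(2t-1)\bigr),\qquad0\le t\le1.
\]
Put $u_i=u(i/n)$ and select the pairs whose quantiles are close:
\[
\cE_\kappa=\bigl\{(i,j):\ i<j,\ \ u_j-u_i\le2\kappa(3n)^{-1/3}\bigr\}.
\]

\begin{theorem}\label{t_lower}
Let $0<\kappa<1$. Then $|\cE_\kappa|=(\kappa c_*+o(1))n^{5/3}$. Under Condition~\ref{c_design}, the selection $\cE_\kappa$ is valid for all $n\ge n_0$, where $n_0$ depends only on $\alpha$, $\kappa$ and the sequence $h_n$.
\end{theorem}

The selections $\cE_\kappa$ attain asymptotic equality in~(\ref{e_imbalance}), but this alone does not prove the theorem. For a general $F$, the ranks give different weights to short and long pairs. We show that, for every $F$, the contribution of a single error to a pair decreases in mean square as the pair gets longer. We then show that the imbalances of $\cE_\kappa$ are carried by pairs that are stochastically longer than a typical selected pair.

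Validity is not achieved by giving up the usual rate. For $x_i=i$ and regular error densities, Theil's CI has length of order $n^{-3/2}$ \citep{sen}.

\begin{theorem}\label{t_length}
Fix $0<\kappa<1$ and a continuous $F$. Under Condition~\ref{c_design}, and in its units, the \`a~la~Tukey CI of $\cE_\kappa$ has length $O_P(n^{-3/2})$.
\end{theorem}

Letting $\kappa$ tend to $1$ in Theorems~\ref{t_upper} and~\ref{t_lower} gives our main result.

\begin{theorem}\label{t_main}
Under Condition~\ref{c_design}, and in particular in the equidistant design,
\[
N^*(x)=\Bigl(\frac{\sqrt[3]{72}}5+o(1)\Bigr)n^{5/3}.
\]
The maximum of $N^*(x)$ over all designs of $n$ points obeys the same formula.
\end{theorem}

\section{The case of other designs}\label{s_other}

A selection may ignore some data points. Hence $N^*(x)$ has order $n^{5/3}$ whenever a fixed positive fraction of the points satisfies Condition~\ref{c_design}. This covers the two-cluster design simulated by \citet{toth}. It also covers typical random designs, for which validity is understood conditionally on $x$.

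\begin{theorem}\label{t_random}
Let $x$ be an ordered iid sample, independent of the errors, from a fixed density that is bounded away from zero on some interval. Then there is $c>0$ such that $cn^{5/3}\le N^*(x)\le n^{5/3}$ with probability tending to one.
\end{theorem}

Without any regularity, even the exponent can drop.

\begin{theorem}\label{t_irregular}
For every $n\ge3$ there is a design with $N^*(x)\le Cn^{3/2}\log^5n$, where $C$ depends only on $\alpha$.
\end{theorem}

\section{Conclusions}

For large $n$, the failure found by \citet{toth} extends to every design and every preselected set of more than $(c_*+o(1))n^{5/3}$ slopes. In nearly equidistant designs it extends no further. What keeps the interval valid is a balance between the pairs to the left and to the right of each observation, and this balance is compatible with heavy dependence.

We have not computed the sample size $n_0$ in Theorem~\ref{t_lower}, and we do not suggest that the new interval should replace Theil's. The smallest possible order of $N^*(x)$ over all designs remains open, since Theorem~\ref{t_irregular} gives only an upper bound.

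\section*{Appendix}

\noindent{\bf Notation and auxiliary results}\nopagebreak

By equivariance we take $\beta_1=0$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend at most on $\alpha$ and $\kappa$. The $L^2$ norm is written $\|\cdot\|$, and $\varepsilon$ denotes a generic error. A function of two errors is \emph{degenerate} if its conditional expectation given either of them is zero.

Put $\delta_i=l_i+r_i$ and $M=\sum_i\delta_i^2$, and call $j-i$ the \emph{length} of $(i,j)$. The lengths of the selected pairs containing $i$ sum to at least $(l_i^2+r_i^2)/2\ge\delta_i^2/4$. Therefore
\begin{equation}\label{e_length}
\frac M8\le\sum_{(i,j)\in\cE}(j-i)=\sum_iid_i .
\end{equation}

For $t\ge0$ let $W(t)=\sum_{e\le f}\sgn(S_e+S_f-2t)$, and put $W=W(0)$. Each $S_e+S_f$ is a non-zero linear form in the errors, so it has no atoms. Counting the negative Walsh averages gives
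\begin{equation}\label{e_level}
\Pi(\cE,F)=P(|W|<\tau_N),\qquad\tau_N=2U-\nu=(z+o(1))\sqrt{N^3/3}.
\end{equation}
The last relation, as $N\to\infty$, is the normal approximation of $T^+$.

Let $S,S'$ be independent, each distributed as $S_e$ for a uniformly random $e\in\cE$. Their distribution is symmetric and continuous. Define
\[
\phi(s)=2P(S\le s)-1,\qquad V(t)=\sum_{e\in\cE}\phi(S_e-2t),\qquad V=V(0).
\]
The function $\phi$ is odd and non-decreasing, and $|\phi(S)|$ is uniform on $(0,1)$. The next lemma and the decomposition after it use the projection method of \citet{hoeffding}.

\begin{lemma}\label{l_projection}
We have $EV(t)=-NP(|S+S'|\le2t)$ and
\[
\bigl\|W(t)/N-V(t)+\tfrac12EV(t)\bigr\|\le6M/N.
\]
In particular, $\|W/N-V\|\le6M/N$.
\end{lemma}

\begin{proof}
The first claim follows from $EV(t)=NE\sgn(S+S'-2t)$ and symmetry. Put $\phi_f(s)=E\sgn(s+S_f)$ and $\theta_{ef}=E\phi_f(S_e-2t)=\theta_{fe}$, and let
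\[
H_{ef}=\sgn(S_e+S_f-2t)-\phi_f(S_e-2t)-\phi_e(S_f-2t)+\theta_{ef}.
\]
Since $\sum_f\phi_f=N\phi$, summation over all ordered $(e,f)$ gives
\[
W(t)-NV(t)+\tfrac N2EV(t)=\tfrac12\sum_{e,f}H_{ef}+\tfrac12\sum_e\sgn(S_e-t).
\]
Here $|H_{ef}|\le4$, and at most $M$ ordered $(e,f)$ share an index.

Suppose that $e,f$ are disjoint and that $e',f'$ are disjoint. Integrating $H_{ef}$ over the two errors of $e$, or over those of $f$, gives zero. Thus $EH_{ef}H_{e'f'}=0$ unless each of $e,f$ meets one of $e',f'$, and conversely. In that case either $e$ meets $e'$ and $f$ meets $f'$, or $e$ meets $f'$ and $f$ meets $e'$. There are at most $2M^2$ such quadruples. The right-hand side above therefore has norm at most $\frac12(4M+4\sqrt2M+N)\le6M$.
\end{proof}

For $s>0$ put
\[
a_s(y)=E\phi\bigl((y-\varepsilon)/s\bigr),\qquad A(s)=Ea_s(\varepsilon)^2 .
\]
Then $Ea_s(\varepsilon)=0$. For $e=(i,j)$ write $s_e=x_j-x_i$. We have
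\[
\phi(S_e)=a_{s_e}(\varepsilon_j)-a_{s_e}(\varepsilon_i)+b_e(\varepsilon_i,\varepsilon_j),
\]
where $b_e$ is degenerate and $|b_e|\le3$. This gives the orthogonal decomposition
\begin{equation}\label{e_decomposition}
V=\sum_ig_i(\varepsilon_i)+\sum_eb_e,\qquad g_i=\sum_{e=(j,i)\in\cE}a_{s_e}-\sum_{e=(i,j)\in\cE}a_{s_e},
\end{equation}
with $|g_i|\le\delta_i$. Since $\sum_eE\phi(S_e)^2=N/3$, it follows that
\begin{equation}\label{e_variance}
\Var V=\frac N3+\sum_i\|g_i\|^2-2\sum_eA(s_e).
\end{equation}
Finally, let $v_i=2F(\varepsilon_i)-1$. These variables are independent and uniform on $(-1,1)$.

\begin{lemma}\label{l_weights}
a) The function $A$ is non-increasing.

b) Put $\gamma_e=E[a_{s_e}(\varepsilon_1)v_1]$. The sum of $\gamma_e$ over any $m$ selected pairs is at least $m^2/(64N)$. Moreover, $\sum_eA(s_e)\ge cN$.
\end{lemma}

\begin{proof}
{\it Part a):} With $f(y)=\phi(y/s)$ we have $A(s)=Ef(\varepsilon_1-\varepsilon_2)f(\varepsilon_1-\varepsilon_3)$. Let $y_1,y_2$ be the two gaps between the three ordered errors. Averaging over the position of $\varepsilon_1$ gives
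\[
A(s)=\tfrac13E\,Q\bigl(f(y_1),f(y_2),f(y_1+y_2)\bigr),\qquad Q(t_1,t_2,t_3)=t_1t_3+t_2t_3-t_1t_2.
\]
The argument of $Q$ lies in the convex set $\{0\le t_1,t_2\le t_3\}$, where all partial derivatives of $Q$ are non-negative. Each of its three coordinates is non-increasing in $s$.

{\it Part b):} For $e=(i,j)$,
\[
2\gamma_e=E[\phi(S_e)(v_j-v_i)]=E\bigl[|\phi(S_e)|\,|v_j-v_i|\bigr].
\]
Now $P(|v_j-v_i|\le\frac14)\le\frac14$ and $\sum_{e\in\cE}P(|\phi(S_e)|\le\frac m{4N})=\frac m4$. So, in expectation, at least $m/2$ of the given pairs have $|\phi(S_e)|\,|v_j-v_i|\ge m/(16N)$. This is the first claim. The second follows from $A(s_e)\ge3\gamma_e^2$ and the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{l_concentration}
Put $\Gamma=\sum_iE|g_i(\varepsilon_i)|$ and $\rho=(N+M^2/N^2)^{1/2}$. Then
\[
\Pi(\cE,F)\le C(\rho\sqrt n/\Gamma)^{2/3}+C(n/\Gamma)^{1/2}.
\]
\end{lemma}

\begin{proof}
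We use the following inequality of \citet{esseen}. If the $X_i$'s are independent and the $X_i'$'s are independent copies of them, then $\sum X_i$ falls in any given interval of length $T$ with probability at most $CB^{-1/2}$, where
\[
B=\sum_iE\min\{1,(X_i-X_i')^2/T^2\}.
\]
Take $X_i=g_i(\varepsilon_i)$. These variables are centred, and $|X_i-X_i'|\le2n$. Splitting according to whether $|X_i-X_i'|\le T$, we get
\[
\Gamma\le\sum_iE|X_i-X_i'|\le T\sqrt{nB}+2nB.
\]
Hence $B^{-1/2}\le2T\sqrt n/\Gamma+2\sqrt{n/\Gamma}$.

By Lemma~\ref{l_projection} and~(\ref{e_decomposition}), $\|W/N-\sum X_i\|\le7\rho$. Also $\tau_N/N\le C\rho$. For $T\ge\rho$, formula~(\ref{e_level}) and Chebyshev's inequality now give
\[
\Pi(\cE,F)\le CT\sqrt n/\Gamma+C\sqrt{n/\Gamma}+49\rho^2/T^2.
\]
Choose $T=\rho\,(\Gamma/(\rho\sqrt n))^{1/3}$. If this is less than $\rho$, the lemma is trivial.
\end{proof}

The next lemma is a central limit theorem of the type studied by \citet{dejong}.

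\begin{lemma}\label{l_clt}
Let $X=\sum_ig_i(\varepsilon_i)+\sum b_{ij}(\varepsilon_i,\varepsilon_j)$, where the second sum runs over at most $N$ pairs $i<j$ and each index occurs in at most $\Delta$ of them, $\Delta\ge1$. Let the $g_i$'s be any centred functions bounded by $\Delta$, and the $b_{ij}$'s any degenerate functions bounded by $3$. If, along a sequence, $\Delta^2/N\to0$ and $\sigma^2=\Var X$ satisfies $\liminf\sigma^2/N>0$, then $X/\sigma$ is asymptotically standard normal.
\end{lemma}

\begin{proof}
Put $b_{ij}=0$ for absent pairs. The variables $D_j=g_j(\varepsilon_j)+\sum_{i<j}b_{ij}(\varepsilon_i,\varepsilon_j)$ are martingale differences. Let $\Sigma=\sum_jE(D_j^2\mid\varepsilon_1,\ldots,\varepsilon_{j-1})$, so that $E\Sigma=\sigma^2$. The martingale bound of \citet{heyde} states that
\[
\sup_y|P(X\le\sigma y)-\Phi(y)|\le C\Bigl(\frac{\sum_jED_j^4+\Var\Sigma}{\sigma^4}\Bigr)^{1/5}.
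\]
Given $\varepsilon_j$, the terms $b_{ij}$ in $D_j$ are independent, centred and bounded. Hence $\sum_jED_j^4\le C(\Delta^2\sigma^2+\Delta N)$.

Up to an additive constant, $\Sigma=\sum_iR_i(\varepsilon_i)+\sum_{i<k}R_{ik}(\varepsilon_i,\varepsilon_k)$, where
\begin{align*}
R_i(y)&=\sum_{j>i}E\bigl[2g_j(\varepsilon)b_{ij}(y,\varepsilon)+b_{ij}(y,\varepsilon)^2\bigr],\\
R_{ik}(y,y')&=2\sum_{j>k}E\bigl[b_{ij}(y,\varepsilon)b_{kj}(y',\varepsilon)\bigr].
\end{align*}
The $R_{ik}$'s are degenerate, so all these terms are uncorrelated. By the Cauchy--Schwarz inequality, $\sum_i\|R_i\|^2\le C(\Delta^2\sigma^2+\Delta N)$. If $n_{ik}$ indices $j>k$ are paired with both $i$ and $k$, then $|R_{ik}|\le18n_{ik}$, $n_{ik}\le\Delta$ and $\sum n_{ik}\le\Delta N$. So the numerator in the martingale bound is at most $C\Delta^2(\sigma^2+N)=o(\sigma^4)$.
\end{proof}

The last lemma starts by counting pairs across cuts. Related counts appear in work on acyclic flows \citep{karger} and on Eulerian digraphs \citep{huang}.

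\begin{lemma}\label{l_counting}
Put $\bar u_i=n\int_{(i-1)/n}^{i/n}u(t)\,dt$. Then $|\bar u_i|\le1$, $\sum_i\bar u_i^2\le n/5$, and every selection satisfies
\[
\sum_id_i\bar u_i\ge\frac{5N^2}{6n^2}.
\]
In particular, (\ref{e_imbalance}) holds.
\end{lemma}

\begin{proof}
The bounds on the $\bar u_i$'s follow from $|u|\le1$ and $\int_0^1u^2=1/5$. Let $k_m$ be the number of selected $(i,j)$ with $i\le m<j$. Then $k_0=k_n=0$ and $k_m-k_{m-1}=-d_m$.

At most $\ell$ of these $k_m$ pairs have length $\ell$. Write $k_m=b(b+1)/2+y(b+1)$ with an integer $b\ge0$ and $0\le y<1$. The reciprocal lengths of the $k_m$ pairs then sum to at most $b+y\le\sqrt{2k_m}$. A pair of length $\ell$ is counted for exactly $\ell$ values of $m$. If $K$ is the piecewise linear function with $K(m/n)=k_m$, concavity of the square root therefore gives
\[
N\le\sum_m\sqrt{2k_m}\le n\int_0^1\sqrt{2K}.
\]
The function $u$ is absolutely continuous, with $u'=4/(3(1-u^2))$. By the Cauchy--Schwarz inequality and integration by parts,
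\[
\frac{N^2}{n^2}\le\int_0^1(1-u^2)\int_0^1\frac{2K}{1-u^2}=\frac65\int_0^1Ku'=-\frac65\int_0^1K'u=\frac65\sum_id_i\bar u_i.
\]
One more use of the Cauchy--Schwarz inequality yields~(\ref{e_imbalance}).
\end{proof}

\medskip
\noindent{\bf Proof of Theorem~\ref{t_universal}}\nopagebreak

Let $N_\ell$ be the number of selected pairs of length at least $\ell$. By Lemma~\ref{l_weights}b),
\[
n\Gamma\ge\sum_ii\,E[g_i(\varepsilon_i)v_i]=\sum_{e=(i,j)}(j-i)\gamma_e\ge\frac1{64N}\sum_{\ell=1}^nN_\ell^2.
\]
Since $N_\ell\ge N-(\ell-1)n$, we have $\sum N_\ell^2\ge N^3/(8n)$. Since $\sum N_\ell\ge M/8$ by~(\ref{e_length}), we also have $\sum N_\ell^2\ge M^2/(64n)$. Thus $\Gamma\ge cN\rho^2/n^2$. As $\rho^2\ge N$, Lemma~\ref{l_concentration} gives
\[
\Pi(\cE,F)\le C\bigl(n^{5/2}/N^{3/2}\bigr)^{2/3}+Cn^{3/2}/N\le Cn^{5/3}/N.
\]
\qed

\medskip
\noindent{\bf Proof of Theorem~\ref{t_upper}}\nopagebreak

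First fix the design and the selection, take $\varepsilon_i=v_i^p$, and let $p\to\infty$. Almost surely, $|S_e|^{1/p}\to\max(|v_i|,|v_j|)$ for each $e=(i,j)$. This limit has the distribution function $y^2$ on $[0,1]$. Hence, almost surely and in $L^2$,
\[
\phi(S_e)\to\sgn(v_j-v_i)\max(v_i^2,v_j^2)=v_j^3-v_i^3+b(v_i,v_j),
\]
where the equality defines $b$. The conditional mean of the limit given $v_j$ is $v_j^3$, because the values $|v_i|>|v_j|$ cancel. So $b$ is degenerate, $|b|\le3$, and $\|b\|^2=\frac13-\frac27=\frac1{21}$.

Suppose that the theorem is false. Then there is a sequence of designs and selections with $n\to\infty$, each violating the bound for arbitrarily large $p$. For each of them choose such a $p$ so large that $V$ is within $1$ of its limit in $L^2$. Put $D^2=\sum d_i^2$. By~(\ref{e_imbalance}), $D^2\ge2\kappa^3N$. By~(\ref{e_length}), $M\le8n^{3/2}D$, so $M/N=o(D)$. Lemma~\ref{l_projection} yields
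\begin{equation}\label{e_heavy}
W/N=\sum_id_iv_i^3+\sum_{(i,j)\in\cE}b(v_i,v_j)+o_P(D).
\end{equation}
After passing to a subsequence, one of two cases occurs.

\emph{a) The case when $D^2/N\to\infty$.} Then $W/(ND)=\sum(d_i/D)v_i^3+o_P(1)$ and $\tau_N/(ND)\to0$. For $0<\lambda<1$,
\[
P\Bigl(\Bigl|\sum_i(d_i/D)v_i^3\Bigr|\le\lambda\Bigr)\le C\lambda^{1/6}.
\]
Indeed, if some $|d_i|\ge D\sqrt\lambda$, condition on all variables except $v_i$; otherwise apply the Berry--Esseen theorem. Hence $\Pi(\cE,F_p)\to0$, a contradiction.

\emph{b) The case when $D^2=O(N)$.} Now~(\ref{e_imbalance}) gives $N=O(n^{5/3})$, whence $D=O(n^{5/6})$ and $M=O(n^{7/3})$. Let $I=\{i:\delta_i>n^{3/4}\}$. Then $|I|\le M/n^{3/2}=o(n)$, and at most $M/n^{3/4}=o(N)$ selected pairs meet $I$. By orthogonality, the terms $b$ of these pairs sum to $o_P(\sqrt N)$. Thus~(\ref{e_heavy}) becomes $W/N=X+Z+o_P(\sqrt N)$, where
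\[
X=\sum_{i\notin I}d_iv_i^3+\sum_{(i,j)\in\cE;\ i,j\notin I}b(v_i,v_j),\qquad Z=\sum_{i\in I}d_iv_i^3
\]
are independent.

We have $\sum_{i\in I}|d_i|\le D\sqrt{|I|}=o(N^2/n^2)$. So Lemma~\ref{l_counting} gives $\sum_{i\notin I}d_i\bar u_i\ge(\frac56-o(1))N^2/n^2$, and then $\sum_{i\notin I}d_i^2\ge(2\kappa^3-o(1))N$. Consequently,
\[
\Var X\ge\Bigl(\frac{2\kappa^3}7+\frac1{21}-o(1)\Bigr)N=\Bigl(\frac{1+6\kappa^3}7-o(1)\Bigr)\frac N3.
\]
By Lemma~\ref{l_clt} with $\Delta=n^{3/4}$, the standardized $X$ is asymptotically normal. Among intervals of a given length, a centred normal distribution gives the most mass to the centred one. Conditioning on $Z$ in~(\ref{e_level}), we obtain
\[
\limsup\Pi(\cE,F_p)\le2\Phi\bigl(z\sqrt{7/(1+6\kappa^3)}\bigr)-1,
\]
again a contradiction.\qed

\medskip
\noindent{\bf Proof of Theorem~\ref{t_lower}}\nopagebreak

All error terms below are uniform in $F$ and in the designs satisfying Condition~\ref{c_design}.

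\emph{a) The size and the imbalances.} Put $\eta=2\kappa(3n)^{-1/3}$ and $k=\frac34n\eta$, so that $k$ has order $n^{2/3}$. The index $i$ is paired with its $l_i$ nearest predecessors and its $r_i$ nearest successors, where
\[
l_i=n\{G(u_i)-G(u_i-\eta)\}+O(1),\qquad r_i=n\{G(u_i+\eta)-G(u_i)\}+O(1).
\]
Since $G'$ is Lipschitz on the real line, both numbers equal $k(1-u_i^2)+O(n^{1/3})$. Therefore $d_i=O(n^{1/3})$, $M=O(n^{7/3})$ and
\[
N=(\tfrac45+o(1))nk=(\kappa c_*+o(1))n^{5/3}.
\]
All but $o(n)$ indices satisfy $|u_i|\le1-\eta$. For them, $d_i=\frac32n\eta^2u_i+O(1)$, because $G$ is cubic on $[-1,1]$. Hence, for these indices,
\begin{equation}\label{e_d}
d_i^2=8\kappa^3ku_i^2+o(k).
\end{equation}

\emph{b) Reduction to integer distances.} Write $h=h_n$. Let $f:(0,\infty)\to[0,1]$ be non-increasing, and extend it by $1$ to $(-\infty,0]$. If $|s_\ell-\ell|\le2h$ for $\ell=1,\ldots,m$, then
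\[
\sum_{\ell=1}^m|f(s_\ell)-f(\ell)|\le\sum_{\ell=1}^m\{f(\ell-2h)-f(\ell+2h)\}\le4h.
\]
Apply this on each side of $i$ with $f(s)=\phi(|y-\varepsilon|/s)$. It shows that $g_i$ differs from $\sum_{\ell\le l_i}a_\ell-\sum_{\ell\le r_i}a_\ell$ by at most $8h$. The first $m_i=\min(l_i,r_i)$ terms of these two sums cancel. So Lemma~\ref{l_weights}a) gives $\|g_i\|\le|d_i|A(m_i+1)^{1/2}+8h$. Using $h=o(n^{1/3})$, and applying the same estimate with $f=A$, we obtain
\begin{align}
\sum_i\|g_i\|^2&\le\sum_id_i^2A(m_i+1)+o(N),\label{e_first}\\
\sum_eA(s_e)&\ge\sum_i\sum_{\ell\le m_i}A(\ell)-o(N).\label{e_second}
\end{align}

\emph{c) Comparison of the two sums.} We claim that, uniformly over all non-increasing $A:\{1,\ldots,n\}\to[0,1]$,
\begin{equation}\label{e_comparison}
\sum_id_i^2A(m_i+1)\le2\kappa^3\sum_i\sum_{\ell\le m_i}A(\ell)+o(N).
\end{equation}
Each such $A$ is a convex combination of the indicators $\mathbf 1\{\ell\le t\}$, $t=0,\ldots,n$, so it suffices to treat these.

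Let $\xi$ have the distribution $G$, and put $s=t/k$. The empirical distribution function of the $u_i$'s is within $1/n$ of $G$, and $1-\xi^2$ has a continuous distribution. Together with part a) and~(\ref{e_d}), this gives, uniformly in $s\ge0$,
\begin{align*}
\frac1{nk}\sum_{i:\,m_i<t}d_i^2&=8\kappa^3E\bigl[\xi^2\mathbf 1\{1-\xi^2<s\}\bigr]+o(1),\\
\frac1{nk}\sum_i\min(m_i,t)&=E\psi(\xi)+o(1),
\end{align*}
where $\psi(y)=\min(1-y^2,s)$. Integration by parts shows that
\[
4E\bigl[\xi^2\mathbf 1\{1-\xi^2<s\}\bigr]=-2\int_{-1}^1yG'(y)\psi'(y)\,dy=\frac32\int_{-1}^1(1-3y^2)\psi(y)\,dy.
\]
Subtracting this from $E\psi(\xi)$ leaves
\[
\frac34\int_{-1}^1(5y^2-1)\psi(y)\,dy=E\Bigl[(5\xi^2-1)\min\Bigl(1,\frac s{1-\xi^2}\Bigr)\Bigr].
\]
Since $E(5\xi^2-1)=0$, this is the covariance of two non-decreasing functions of $\xi^2$. It is therefore non-negative, which proves~(\ref{e_comparison}).

\emph{d) The confidence level.} Insert (\ref{e_first})--(\ref{e_comparison}) into~(\ref{e_variance}) and use Lemma~\ref{l_weights}b). There is $\zeta\in(0,1)$, depending only on $\kappa$, such that for large $n$ and all $F$,
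\begin{equation}\label{e_small}
\Var V\le\frac N3-2(1-\kappa^3)\sum_eA(s_e)+o(N)\le(1-\zeta)\frac N3.
\end{equation}
Suppose that $\Pi(\cE_\kappa,F)<1-\alpha$ along some sequence of designs and distributions with $n\to\infty$. Pass to a subsequence on which $3\Var V/N\to\sigma^2\le1-\zeta$. Then $V/\sqrt{N/3}$ converges in distribution to a centred normal variable with variance $\sigma^2$. For $\sigma>0$ this is Lemma~\ref{l_clt} with $\Delta=O(n^{2/3})$, and for $\sigma=0$ it is Chebyshev's inequality.

Since $M/N=O(n^{2/3})=o(\sqrt N)$, Lemma~\ref{l_projection} gives the same limit for $W/\sqrt{N^3/3}$. By~(\ref{e_level}), the level tends to a number that is at least $2\Phi(z/\sqrt{1-\zeta})-1>1-\alpha$. This is a contradiction.\qed

\medskip
\noindent{\bf Proof of Theorem~\ref{t_length}}\nopagebreak

Let $t=Kn^{-3/2}$ for a fixed large $K$. Constants may now depend on $F$, but not on $K$. Put
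\[
\mu=P(|S+S'|\le2t)=P(|S-S'|\le2t).
\]
At least three quarters of the selected pairs have length above $N/(4n)$, and hence $s_e\ge cn^{2/3}$. Thus $P(|S|\le Cn^{-2/3})\ge1/2$ for a suitable $C$. Cut this range into intervals of length $2t$ and consider the event that $S$ and $S'$ fall in the same one. The Cauchy--Schwarz inequality gives $\mu\ge cKn^{-5/6}$ for large $n$.

Also, $S$ falls in any interval of length $2t$ with probability at most $\sqrt\mu$. So $|\phi(s-2t)-\phi(s)|\le2\sqrt\mu$ for all $s$. Decompose $V(t)$ as in~(\ref{e_decomposition}). Up to centring, its $i$-th linear term differs from $g_i$ by at most $2\delta_i\sqrt\mu$. Since $\sum\|g_i\|^2\le\Var V\le N/3$ by~(\ref{e_small}),
\[
\Var V(t)\le N+2\sum_i\|g_i\|^2+8M\mu\le2N+8M\mu.
\]
Lemma~\ref{l_projection} now gives $\|W(t)/N+N\mu/2\|^2\le C(N+M\mu)$.

For large $K$ we have $\tau_N/N\le N\mu/4$. If $W(t)\le-\tau_N$, then almost surely at least $U$ Walsh averages lie below $t$. Therefore
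\[
P(w_U>t)\le P(W(t)>-\tau_N)\le\frac{C(N+M\mu)}{N^2\mu^2}\le\frac C{K^2}+\frac C{Kn^{1/6}}.
\]
Applying the same argument to the errors $-\varepsilon_i$ bounds $P(w_L<-t)$.\qed

\medskip
\noindent{\bf Proof of Theorem~\ref{t_random}}\nopagebreak

The upper bound follows from Theorem~\ref{t_upper}, as $c_*<1$. For the lower bound put $h=\lceil\log n\rceil$. Divide the interval on which the density is bounded below into $\lfloor c_0n/h\rfloor$ equal cells. If $c_0>0$ is small enough, Chernoff's bound shows that, with probability tending to one, every cell contains at least $h$ points.

Keep exactly $h$ points from each cell, and rescale so that the cells become $[0,h],[h,2h],\ldots$ The $i$-th retained point is then within $h$ of $i$. For large $n$, at least $c_0n/2$ points are retained, and Theorem~\ref{t_lower} with $\kappa=1/2$ applies to them.\qed

\medskip
\noindent{\bf Proof of Theorem~\ref{t_irregular}}\nopagebreak

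Let $m=\lceil\log_2n\rceil$ and let $t_1<\cdots<t_m$ be the first $m$ primes. Take $n$ distinct binary words $(\omega_1,\ldots,\omega_m)$ and the design points $\sum_q\omega_qt_q^{-p/2}$, where $p$ is a large odd number. For large $p$ these points are ordered lexicographically. Use the errors $\varepsilon_i=v_i^p$.

Say that a pair has \emph{type} $q$ if its words first differ in position $q$. Given a selection, let $\pi_q$ be the proportion of its pairs that have type $q$, and let $\delta_{iq}$ be the number of those containing $i$. Then $\sum_i\delta_{iq}=2N\pi_q$. All pairs of type $q$ containing $i$ lie on the same side of $i$.

As $p\to\infty$, a pair $e=(i,j)$ of type $q$ satisfies $|S_e|^{2/p}\to t_q\max(v_i^2,v_j^2)$ almost surely. As in the proof of Theorem~\ref{t_upper}, it follows that
\[
a_{s_e}(v^p)\to v\,\Psi_q(v^2),\qquad\Psi_q(w)=\sum_{q'}\pi_{q'}\min(1,wt_q/t_{q'}).
\]
Consequently, $\Gamma$ converges to
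\[
\Gamma_\infty=\frac12\sum_i\int_0^1|H_i(w)|\,dw,\qquad H_i=\sum_q\pm\,\delta_{iq}\Psi_q,
\]
where the signs are determined by the word of $i$.

\emph{a) The case when some $\pi_q\ge0.9$.} Then $\Psi_q(w)\ge0.9w$, while every $\Psi_{q'}$ is at most $1$. The triangle inequality gives $\Gamma_\infty\ge N(0.9\cdot0.45-0.1)>N/4$.

\emph{b) The case when all $\pi_q<0.9$.} Then $\sum_{q'<q}\pi_{q'}\pi_q\ge0.05$. The function $H_i$ is piecewise linear on $[0,1]$, with breaks only at the points $t_{q'}/t_q$, $q'<q$. As ratios of distinct primes, these points are at least $t_m^{-2}$ apart from each other and from $0$ and $1$. At $t_{q'}/t_q$ the slope of $H_i$ jumps by at least $\delta_{iq}\pi_{q'}$ in absolute value. So on one of the two adjacent intervals of length $t_m^{-2}/2$, the absolute slope is at least $\delta_{iq}\pi_{q'}/2$, and the integral of $|H_i|$ is at least $c\,\delta_{iq}\pi_{q'}t_m^{-4}$. These intervals do not overlap. Summing over the breaks and over $i$ gives $\Gamma_\infty\ge cNt_m^{-4}$.

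There are finitely many selections, and $t_m=O(m\log m)$. We may therefore fix one $p$ for which $\Gamma\ge cN/m^5$ holds for every selection. Since $M\le2nN$, we have $\rho\le3n$, and Lemma~\ref{l_concentration} gives
\[
\Pi(\cE,F_p)\le C(n^{3/2}m^5/N)^{2/3}+C(nm^5/N)^{1/2}.
\]
This is below $1-\alpha$ as soon as $N$ exceeds a sufficiently large multiple of $n^{3/2}m^5$.\qed

\end{document}
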